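# Critical Step Size of the $K$-Step Maximum Likelihood Estimate and the Information in a Local Profile Likelihood

Claude

*Autonomous unpublished manuscript*

*Abstract:* A $K$-step maximum likelihood estimate is updated from a few values of the profile likelihood near the true parameter. We ask how far apart these values must be taken, and answer the question in current status linear regression, or equivalently the semiparametric binary choice model. The profile likelihood restricted to a ball of radius $\rho_n$ around the truth contains asymptotically none of the efficient information if $n^{1/3}\rho_n\to0$. It contains a fraction strictly between zero and one if $n^{1/3}\rho_n$ has a finite positive limit, and all of it if $n^{1/3}\rho_n\to\infty$. Correspondingly, a $K$-step estimate based on central differences with final step size $s_n=o(n^{-1/4})$ is efficient if and only if $n^{1/3}s_n\to\infty$. With forward differences no step size gives efficiency. The efficient estimate requires neither smoothing of the nuisance parameter nor estimation of the efficient score function.

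*Key words and phrases:* $K$-Step Maximum Likelihood Estimate, Profile Likelihood, Current Status Data, Fisher Information, Numerical Derivative.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ is a random sample from a semiparametric model with parameter of interest $\theta\in\mathbb R^d$, and that the profile likelihood $pl_n(\theta)$ can be evaluated. Cheng (2007) proposed the iteration
$$
\hat\theta_n^{(k)}=\hat\theta_n^{(k-1)}+\Pi_n(\hat\theta_n^{(k-1)},t_n)^{-1}\,\Gamma_n(\hat\theta_n^{(k-1)},s_n),\tag{1.1}
$$
where $\Gamma_n$ and $-\Pi_n$ are first and second forward differences of $n^{-1}\log pl_n$ with step sizes $s_n$ and $t_n$. If the nuisance parameter converges at rate $n^{-r}$, $1/4<r\le1/2$, finitely many iterations bring (1.1) within $O_P(n^{-r-1/4})$ of the maximum likelihood estimate (MLE). The last step size is $s_n\asymp n^{-r-1/4}$. Cheng (2010) refined the count of iterations.

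Both papers rest on quadratic expansions of $\log pl_n$ of the kind established by Murphy and van der Vaart (2000) and Cheng and Kosorok (2008). Under those expansions the efficient score can be read off within distance $O(n^{-1/2})$ of the true value $\theta_0$, and (1.1) is a way of approximating an MLE that is already efficient.

The iteration still makes sense when no such expansion is available. Its form suggests a question: *how much information about $\theta$ is contained in the values of $pl_n$ within distance $\rho$ of $\theta_0$?* The answer limits what any difference formula of width $\rho$ can achieve. We give it for the model
$$
Y=\theta^\top W+\varepsilon,\qquad X=(T,W,\Delta),\qquad \Delta=1\{Y\le T\},\tag{1.2}
$$
where $\varepsilon$ is independent of $(T,W)$ and has an unknown distribution function $F$. This is also the binary choice model with one coefficient normalized to one. Its profile likelihood is a step function, and each value costs one isotonic regression.

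Cosslett (1983) proved consistency of the MLE in this model. Murphy, van der Vaart and Wellner (1999) obtained the bound $O_P(n^{-1/3})$, and reached efficiency by adding a roughness penalty. Klein and Spady (1993) reached it by kernel smoothing. Groeneboom and Hendrickx (2018) constructed an unsmoothed $\sqrt n$-consistent score estimate, which is not efficient, and nearly efficient versions that use a kernel estimate of $F'$. They observed that an attempt to expand $\log pl_n$ meets a remainder $O_P(n^{1/3})$. Balabdaoui and Groeneboom (2020) discuss the parallel situation for least squares. Step sizes for general nonsmooth criteria are studied by Hong, Mahajan and Nekipelov (2015).

We show that the remainder is of order $n^{1/6}$. Central differences wider than $n^{-1/3}$ therefore recover the efficient score from the unsmoothed profile likelihood. We then show that no other use of the local values of $pl_n$ can lower this threshold. On a ball of radius $o(n^{-1/3})$, the entire function $pl_n$ has asymptotically the same law under $\theta_0$ as under least favorable alternatives at distance $n^{-1/2}$.

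Section 2 gives notation and assumptions, Section 3 the results, and Section 4 three examples. All proofs are in Section 5.

## 2. Background and Assumptions

### 2.1 Preliminary

Put $\ell(\delta,p)=\delta\log p+(1-\delta)\log(1-p)$, $U=T-\theta_0^\top W$ and $U^\tau=U-\tau^\top W$. The log-profile likelihood is
$$
L_n(\tau)=\log pl_n(\theta_0+\tau)=\sup_F\sum_{i=1}^n\ell\big(\Delta_i,F(U_i^\tau)\big),
$$
with the supremum over all distribution functions.

It has the following standard description (Groeneboom and Wellner (1992)). Take the greatest convex minorant of the finite set of points
$$
\gamma_\tau(u)=\sum_{i=1}^n(1,\Delta_i)\,1\{U_i^\tau\le u\},\qquad u\in\mathbb R.\tag{2.1}
$$
Its slopes are the fitted values of $F$. A linear piece of horizontal length $k$ and slope $p$ contributes $k\{p\log p+(1-p)\log(1-p)\}$ to $L_n(\tau)$.

Let $P$ be the true law of $X$, $F_0$ the true error distribution, and $f_0=F_0'$. The efficient score function is
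$$
\tilde\ell_0(U,W,\Delta)=-f_0(U)\{W-E(W\mid U)\}\frac{\Delta-F_0(U)}{F_0(U)\{1-F_0(U)\}};
$$
see Groeneboom and Hendrickx (2018). Write $\tilde I_0=E\tilde\ell_0\tilde\ell_0^\top$ and $S_n=n^{-1/2}\sum_i\tilde\ell_0(U_i,W_i,\Delta_i)$. An estimate $\tilde\theta_n$ is *efficient* if $\sqrt n(\tilde\theta_n-\theta_0)=\tilde I_0^{-1}S_n+o_P(1)$. Since $W$ and $\Delta$ are independent given $U$,
$$
E(\tilde\ell_0\mid U,\Delta)=0.\tag{2.2}
$$

### 2.2 Assumptions

**A1.** $W$ is bounded, and is scaled so that $\|W\|\le1$. The index $U$ has a bounded density $g$ with compact support.

**A2.** On a compact interval $\mathcal U$ containing the support of $g$ in its interior, $0<F_0<1$ and $F_0$ has a Lipschitz derivative.

**A3.** For some $\tau_0>0$ there is a Lipschitz function $\mu$ on $\{\|\tau\|\le\tau_0\}\times\mathbb R$ such that $E(W\mid U^\tau)=\mu(\tau,U^\tau)$ almost surely for each $\tau$.

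**A4.** $\tilde I_0$ is positive definite.

These are assumed throughout. Projecting onto the unit ball, we may take $\|\mu\|\le1$. Murphy, van der Vaart and Wellner (1999) also keep $F_0$ away from $0$ and $1$.

Lemma 1 below constructs increasing homeomorphisms $\Phi_\tau$ of $\mathbb R$ that carry the law of $U$ to that of $U^\tau$. Let $Q_\tau$ be the law of $X$ under the parameter $(\theta_0+\tau,F_0\circ\Phi_\tau^{-1})$. This submodel has score $\tilde\ell_0$ at $Q_0=P$, so it is least favorable.

## 3. Main Results

We first expand the profile likelihood, then locate the information in it, and finally determine the step sizes that make the $K$-step estimate efficient.

### 3.1 Expansion of the Profile Likelihood

Define the remainder $R_n$ by
$$
L_n(\tau)=L_n(0)+\sqrt n\,\tau^\top S_n-\frac n2\tau^\top\tilde I_0\tau+R_n(\tau).
$$

**Theorem 1.** *If $\tau_0$ is small enough, there is a constant $C$ such that, for all $n$, $\|\tau\|\le\tau_0$ and $x\ge1$,*
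$$
P\big\{|R_n(\tau)|>C(n\|\tau\|^3+n^{1/6}\sqrt x+x)\big\}\le Ce^{-x}.\tag{3.1}
$$
*Moreover, with probability tending to one,*
$$
|R_n(\tau)|\le C\big(n\|\tau\|^3+n^{1/6}\sqrt{\log n}\big)\quad\text{for all }\|\tau\|\le\tau_0.\tag{3.2}
$$

### 3.2 Information in the Local Profile Likelihood

Let
$$
\mathcal L_n(\rho)=\sigma\{pl_n(\theta):\|\theta-\theta_0\|\le\rho\},\qquad J_n(\rho)=\operatorname{Var}\big[E\{S_n\mid\mathcal L_n(\rho)\}\big].
$$
The score of a statistic is the conditional expectation of the full score. Thus $nJ_n(\rho)$ is the Fisher information in $\mathcal L_n(\rho)$ for the submodel $Q_\tau$ at $\tau=0$. In the ordering of symmetric matrices, $J_n(\rho)$ increases with $\rho$ and lies between $0$ and $\tilde I_0$.

**Theorem 2.** *Let $\rho_n>0$ be deterministic.*

*(i) If $n^{1/3}\rho_n\to0$, then $J_n(\rho_n)\to0$. Moreover, for every $b\in\mathbb R^d$,*
$$
\sup_{A\in\mathcal L_n(\rho_n)}\big|Q_{b/\sqrt n}^n(A)-P^n(A)\big|\to0.\tag{3.3}
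$$

*(ii) If $n^{1/3}\rho_n\to h\in(0,\infty)$, there is $c_h>0$ such that $c_h\tilde I_0\le J_n(\rho_n)\le(1-c_h)\tilde I_0$ for all large $n$.*

*(iii) If $n^{1/3}\rho_n\to\infty$, then $J_n(\rho_n)\to\tilde I_0$.*

The loss has a simple cause. By (2.2), the efficient score cannot be predicted from the pairs $(U_i,\Delta_i)$. Its value depends on the covariates $W_i$. The local profile likelihood depends on $W_i$ only if a change of $\theta$ can move observation $i$ across a vertex of the convex minorant. When $\rho_n=o(n^{-1/3})$, this happens for a vanishing fraction of the sample.

### 3.3 $K$-step MLE

Let $v_i$ be the $i$th unit vector. We keep the second difference of Cheng (2007) and make the first difference central. For $\theta=\theta_0+\tau$,
$$
[\Gamma_n(\theta,s)]_i=\frac{L_n(\tau+sv_i)-L_n(\tau-sv_i)}{2ns},
$$
$$
[\Pi_n(\theta,t)]_{ij}=-\frac{L_n(\tau+tv_i+tv_j)-L_n(\tau+tv_i)-L_n(\tau+tv_j)+L_n(\tau)}{nt^2}.
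$$
We also use Le Cam's discretization (Le Cam and Yang (2000)). With $\bar\theta_n^{(k)}$ a point of $n^{-1/2}\mathbb Z^d$ nearest to $\hat\theta_n^{(k)}$, set
$$
\hat\theta_n^{(k)}=\bar\theta_n^{(k-1)}+\Pi_n(\bar\theta_n^{(k-1)},t)^{-1}\Gamma_n(\bar\theta_n^{(k-1)},s).\tag{3.4}
$$
The update is taken to be zero if $\Pi_n$ is singular.

**Theorem 3.** *Let $\hat\theta_n^{(0)}$ be $n^\psi$-consistent, $0<\psi\le1/2$, and let $N=\lceil\log_2\{1/(2\psi)\}\rceil$. In iteration $k\le N$ take $s=t=n^{-\min(2^{k-1}\psi,\,1/4)}$. In iteration $N+1$ take $t=n^{-1/4}$ and a deterministic $s=s_n>0$ with $s_n=o(n^{-1/4})$. Then*
$$
\sqrt n(\hat\theta_n^{(N+1)}-\theta_0)=\tilde I_0^{-1}S_n+O_P\Big(\sqrt n\,s_n^2+\frac1{n^{1/3}s_n}\Big),\tag{3.5}
$$
*and $\hat\theta_n^{(N+1)}$ is efficient if and only if $n^{1/3}s_n\to\infty$.*

*If the last iteration uses the forward difference $\{L_n(\tau+s_nv_i)-L_n(\tau)\}/(ns_n)$ instead, then no deterministic positive sequence $s_n\to0$ makes it efficient.*

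Thus two iterations suffice from an $n^{1/4}$-consistent start. The choice $s_n=n^{-5/18}$ gives the remainder $O_P(n^{-1/18})$ in (3.5). The last $\Pi_n$ is consistent for $\tilde I_0$ and provides standard errors.

**Remark 1.** Without rounding, the same proof with (3.2) in place of (3.1) gives efficiency when $n^{-1/3}\sqrt{\log n}\ll s_n\ll n^{-1/4}$. For a starting value one may use the grid search of Cheng (2007). Indeed, compare the maximizer over a grid of mesh $n^{-\psi}$, $\psi\le1/4$, with the grid point nearest to $\theta_0$. By (3.2), the maximizer is $n^\psi$-consistent whenever it is consistent.

**Remark 2.** Suppose that the set of maximizers of $pl_n$ shrinks to $\theta_0$ in probability. Comparison with $\tau=0$ in (3.2) places this set within $n^{-2/5}$ of $\theta_0$ with probability tending to one. An MLE defined as a measurable function of that set then agrees, with probability tending to one, with an $\mathcal L_n(n^{-2/5})$-measurable statistic. By contiguity and (3.3) it is not regular. The $K$-step estimate is therefore efficient in a model where the estimate it was designed to approximate is not.

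**Remark 3.** The order $n^{1/6}$ in (3.1) is sharp. A remainder $o_P(n^{1/6})$ at all the points $\pm n^{-1/3}v_i$ would give $\sqrt n\,\Gamma_n(\theta_0,n^{-1/3})=S_n+o_P(1)$, contrary to Lemma 5. We do not identify a limit of $J_n(hn^{-1/3})$. The condition $s_n=o(n^{-1/4})$ controls the truncation error of the central difference, and we do not claim that it is necessary for every design.

## 4. Examples

Let $F_0$ have a positive Lipschitz density on $\mathbb R$, for instance normal or logistic. In each design below A1 and A2 are immediate. A4 holds because $\operatorname{Var}(W\mid U)$ is nonsingular with positive probability. It remains to check A3, and it suffices to do so for $u$ in a bounded interval.

### 4.1 Uniform design

Let $d=1$, let $(T,W)$ be uniform on $[t_1,t_2]\times[w_1,w_2]$, and let $\theta_0>0$. Given $T-\theta W=u$, the covariate is uniform between $w_1\vee\{(t_1-u)/\theta\}$ and $w_2\wedge\{(t_2-u)/\theta\}$. The midpoint is Lipschitz in $(\theta,u)$ for $\theta$ near $\theta_0$.

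### 4.2 Binary choice with spherical covariates

Let $(T,W)$ be uniform on the unit ball of $\mathbb R^{d+1}$. By symmetry, $E(W\mid T-\theta^\top W=u)=-u\theta/(1+\|\theta\|^2)$. Hence A3 holds for every $d$ and $\theta_0$.

### 4.3 Two-sample shift

Let $W$ be Bernoulli with parameter $\pi\in(0,1)$ and independent of $T$, and let $0<\theta_0<1$. Suppose that $T$ has a Lipschitz density $p_T$ on $\mathbb R$ that is positive exactly on $(0,1)$. The conditional mean is
$$
\frac{\pi p_T(u+\theta)}{\pi p_T(u+\theta)+(1-\pi)p_T(u)},
$$
taken as $1$ for $u\le0$ and $0$ for $u\ge1-\theta$. The denominator is bounded below on a neighborhood of $[0,1-\theta_0]$ for $\theta$ near $\theta_0$, so A3 holds.

## 5. Appendix

The letters $C,c$ denote positive constants that do not depend on $n$, $\tau$ or $x$. We decrease $\tau_0$ when necessary. Terms $O(\|\tau\|^k)$ are uniform over the support of $X$, and $\|\cdot\|_q$ is the $L_q(P)$ norm. Fix $\kappa\in(0,1/4]$ with $2\kappa\le F_0\le1-2\kappa$ on $\mathcal U$.

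Lemmas 1 and 2 yield Theorem 1. Lemmas 3 to 5 yield the negative parts of Theorems 2 and 3.

**Lemma 1.** *There are increasing, uniformly bi-Lipschitz homeomorphisms $\Phi_\tau$ of $\mathbb R$ such that $V^\tau=\Phi_\tau^{-1}(U^\tau)$ has density $g$ and*
$$
P(\Delta=1\mid V^\tau)=F_0(V^\tau)+O(\|\tau\|^2).\tag{5.1}
$$
*The log-likelihood ratio $\omega_\tau=\log(dQ_\tau/dP)=\ell(\Delta,F_0(V^\tau))-\ell(\Delta,F_0(U))$ satisfies*
$$
\omega_\tau=\tau^\top\tilde\ell_0+O(\|\tau\|^2),\qquad E\omega_\tau=-\tfrac12\tau^\top\tilde I_0\tau+O(\|\tau\|^3).\tag{5.2}
$$

*Proof of Lemma 1:* Let $\nu_t$ be the law of $U^{t\tau}$, $0\le t\le1$, and put $\beta_t(u)=-\tau^\top\mu(t\tau,u)$. For smooth compactly supported $\varphi$,
$$
\frac d{dt}\int\varphi\,d\nu_t=-E\{\varphi'(U^{t\tau})\,\tau^\top W\}=\int\varphi'\beta_t\,d\nu_t.
$$
A weakly continuous family of probability measures solving this continuity equation, with a bounded Lipschitz velocity, is the image of $\nu_0$ under the flow of $\dot u=\beta_t(u)$ (Ambrosio, Gigli and Savaré (2008), Proposition 8.1.8). Let $\Phi_\tau$ be the time-one map of this flow. It is increasing, it is bi-Lipschitz by Gronwall's inequality, and $V^\tau$ has density $g$.

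The trajectory from $V^\tau$ to $U^\tau$ stays within $\|\tau\|$ of $U^\tau$ and within $2\|\tau\|$ of $U$. By A3,
$$
U-V^\tau=\tau^\top\{W-\mu(\tau,U^\tau)\}+O(\|\tau\|^2)=\tau^\top\{W-\mu(0,U)\}+O(\|\tau\|^2).
$$
The first form gives $E(U-V^\tau\mid V^\tau)=O(\|\tau\|^2)$. Expanding $F_0(U)$ about $V^\tau$ then proves (5.1). The second form gives the expansion of $\omega_\tau$. Finally, $Ee^{\omega_\tau}=1$ gives $E\omega_\tau=-\frac12E\omega_\tau^2+O(\|\tau\|^3)$. $\Box$

Put $\phi_F(u,\delta)=\ell(\delta,F(u))-\ell(\delta,F_0(u))$, and define the excess log-likelihood
$$
\mathcal E_\tau=\sup_F\sum_{i=1}^n\phi_F(V_i^\tau,\Delta_i),\qquad V_i^0=U_i.
$$
The next lemma follows the approach of Boucheron and Massart (2011) to the concentration of excess empirical risk. A relative fluctuation of order $n^{-1/6}$ for global errors of monotone estimates goes back to Groeneboom (1985).

**Lemma 2.** *There are constants $a_n$ such that $P\{|\mathcal E_0-a_n|>C(n^{1/6}\sqrt x+x)\}\le Ce^{-x}$ for $x\ge1$.*

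*Proof of Lemma 2:* Let $\mathcal F$ be the class of nondecreasing functions from $\mathcal U$ to $[\kappa,1-\kappa]$. Let $Z$ be the supremum defining $\mathcal E_0$, taken over $\mathcal F$ and attained at $\hat F$. Write $D(F)=\|F(U)-F_0(U)\|_2$. On $\mathcal F$ we have $|\phi_F|\le|F-F_0|/\kappa$, and Pinsker's inequality gives $P\phi_F\le-2D(F)^2$.

The $L_2$ bracketing entropy of $\{\phi_F:F\in\mathcal F\}$ at scale $\epsilon$ is at most $C/\epsilon$. The bracketing maximal inequality (van der Vaart and Wellner (1996), Theorem 2.7.5 and Lemma 3.4.2) therefore gives, with $\mathbb P_n$ the empirical measure,
$$
E\sup_{D(F)\le r}n|(\mathbb P_n-P)\phi_F|\le C\sqrt{nr},\qquad n^{-1/3}\le r\le2.
$$
By Talagrand's inequality (Bousquet (2002)), with probability at least $1-e^{-y}$ this supremum is at most
$$
C\big(\sqrt{nr}+r\sqrt{ny}+y\big)\le nr^2/4+C(n^{1/3}+y).
$$
Apply this with $r=2^kn^{-1/3}\le2$ and $y=x+k$, where $0\le k\le 1+\log_2 n$. With probability at least $1-2e^{-x}$, every $F\in\mathcal F$ then satisfies $n(\mathbb P_n-P)\phi_F\le nD(F)^2+C(n^{1/3}+x)$. Taking $F=\hat F$, we obtain on the same event
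$$
Z+nD(\hat F)^2\le C(n^{1/3}+x).\tag{5.3}
$$
Also, $\mathcal F$ is convex, it contains $F_0$, and $\partial_p^2\ell\le-1$. Hence $Z\ge\frac12\sum_i(\hat F-F_0)^2(U_i)$.

Let $Z^{(i)}$ be $Z$ with $z_i=(U_i,\Delta_i)$ replaced by an independent copy $z_i'$. Then $Z-Z^{(i)}\le\phi_{\hat F}(z_i)-\phi_{\hat F}(z_i')\le C$, and so
$$
V_+:=\sum_iE\{(Z-Z^{(i)})_+^2\mid z_1,\ldots,z_n\}\le C\{Z+nD(\hat F)^2\}.
$$
By (5.3), $\|V_+\|_{q/2}\le C(n^{1/3}+q)$ for $q\ge2$. Theorems 2 and 4 of Boucheron, Bousquet, Lugosi and Massart (2005) show that, if $Z-Z^{(i)}\le M$ for all $i$, then
$$
\|Z-EZ\|_q\le C\big\{(q\|V_+\|_{q/2})^{1/2}+qM\big\}.
$$
Thus $\|Z-EZ\|_q\le C(n^{1/6}\sqrt q+q)$. Markov's inequality with $q=x\vee2$ proves the assertion for $Z$, with $a_n=EZ$.

It remains to remove the restriction to $\mathcal F$. Clipping the unrestricted maximizer to $[\kappa,1-\kappa]$ costs at most $-\log(1-\kappa)$ per clipped observation. If exactly $k\ge1$ fitted values are below $\kappa$, then the first $k$ responses in the order of the $U_i$ have mean below $\kappa$. By Hoeffding's inequality this has probability at most $e^{-2\kappa^2k}$. The upper end is treated in the same way. Hence $0\le\mathcal E_0-Z\le Cx$ with probability at least $1-Ce^{-x}$. $\Box$

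*Proof of Theorem 1:* The class of distribution functions is invariant under composition with $\Phi_\tau$. Therefore
$$
R_n(\tau)=R_n^\circ(\tau)+\mathcal E_\tau-\mathcal E_0,\qquad R_n^\circ(\tau)=\sum_i\omega_\tau(X_i)-\sqrt n\,\tau^\top S_n+\frac n2\tau^\top\tilde I_0\tau.\tag{5.4}
$$
By (5.2) and Hoeffding's inequality, with probability at least $1-2e^{-x}$,
$$
|R_n^\circ(\tau)|\le C\big(n\|\tau\|^3+\sqrt{nx}\,\|\tau\|^2\big)\le C(n\|\tau\|^3+x).\tag{5.5}
$$
By Lemma 1, the chi-square divergence of the law of $(V^\tau,\Delta)$ from that of $(U,\Delta)$ is at most $C\|\tau\|^4$. The variables $\mathcal E_\tau$ and $\mathcal E_0$ are the same function of samples from these two laws. The Cauchy–Schwarz inequality gives
$$
P(|\mathcal E_\tau-a_n|>y)\le e^{Cn\|\tau\|^4}P(|\mathcal E_0-a_n|>y)^{1/2}.
$$
Apply Lemma 2 with $2x+2Cn\|\tau\|^4$ in place of $x$. Since $n^{2/3}\|\tau\|^2\le n\|\tau\|^3+1$, we obtain
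$$
P\big\{|\mathcal E_\tau-a_n|>C(n\|\tau\|^3+n^{1/6}\sqrt x+x)\big\}\le Ce^{-x}.\tag{5.6}
$$
This proves (3.1).

Now take an $n^{-4}$-net of the ball with at most $Cn^{4d}$ points. By (3.1) with $x=(4d+1)\log n$, the bound (3.2) holds on the net with probability tending to one.

At a net point $\tau$, call a pair $\{i,j\}$ close if $|U_i^\tau-U_j^\tau|\le2n^{-4}$. Lemma 1 bounds the density of $U^\tau$ uniformly. The probability of $2d+1$ disjoint close pairs is therefore at most $(Cn^{-2})^{2d+1}$, and with probability tending to one this occurs at no net point.

On that event, deleting a maximal family of disjoint close pairs removes at most $4d$ observations. The remaining indices have the same strict order, and hence the same profile likelihood, at all parameters within $n^{-4}$ of $\tau$. Restoring the deleted observations cannot raise the log-profile likelihood. It lowers it by at most $2+4d\log(2n)$, as is seen by replacing $F$ with $(1-1/n)F+1/(2n)$ at the data points. Thus $L_n$, and with it $R_n$, varies by at most $C\log n$ within $n^{-4}$ of each net point. This proves (3.2). $\Box$

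We next resample the covariates in a way that leaves the local profile likelihood unchanged. The underlying principle is that a function determined by revealing few of its inputs is nearly uncorrelated with linear statistics. It is familiar from the theory of noise sensitivity; see Schramm and Steif (2010).

Let $n^{-1/2}\le\rho=O(n^{-1/3})$ and $h_n=n^{1/3}\rho$. For $j\in\mathbb Z$, *cell $j$* is the index set $\mathcal C_j=\{i:j\rho<U_i\le(j+1)\rho\}$, of size $n_j$. Given the data, draw $W_i^*$ independently from the law of $W$ given $U=U_i$. Put
$$
\xi_i=\frac{\Delta_i-F_0(U_i)}{\sqrt{n\rho}},\qquad Z_j=\sum_{i\in\mathcal C_j}\xi_i,
$$
$$
M_j=\sup_B\max\Big\{\Big|\sum_{i\in\mathcal C_j}\xi_i1_B(U_i,W_i)\Big|,\ \Big|\sum_{i\in\mathcal C_j}\xi_i1_B(U_i,W_i^*)\Big|\Big\},
$$
where $B$ ranges over the open and closed half-spaces of $\mathbb R^{d+1}$. Fix $\lambda\ge1$ and an integer $m\ge3$, and let
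$$
D_j=(n\rho)^{-1/2}\sum_{|l-j|\le m+2}\ \sum_{i\in\mathcal C_l}|F_0(U_i)-F_0(j\rho)|.
$$

Call cell $j$ *calm* if $M_j\le\lambda$. Call it *hidden* if there are $m_-,m_+\in\{3,\ldots,m\}$ such that the nine cells
$$
j-m_--2,\quad j-m_--1,\quad j-2,\ldots,j+2,\quad j+m_++1,\quad j+m_++2
$$
are calm and
$$
\sum_{l=j-m_-}^{j-3}Z_l>7\lambda+D_j,\qquad\sum_{l=j+3}^{j+m_+}Z_l<-7\lambda-D_j.\tag{5.7}
$$
Let $H$ be the set of hidden cells. To *swap* cell $j$ is to interchange $(W_i)_{i\in\mathcal C_j}$ and $(W_i^*)_{i\in\mathcal C_j}$. Swaps do not change $Z_j$, $M_j$, $D_j$ or $H$.

**Lemma 3.** *Swapping any collection of hidden cells leaves $L_n(\tau)$ unchanged for all $\|\tau\|\le\rho$.*

*Proof of Lemma 3:* Fix $\|\tau\|\le\rho$, $j\in H$ and $u\in\mathcal N_j=[(j-1)\rho,(j+2)\rho]$. Put $u_-=(j-m_--1)\rho$, $u_+=(j+m_++2)\rho$ and $p=F_0(j\rho)$.

Since $|U_i^\tau-U_i|\le\rho$, the set $\{i:u_-<U_i^\tau\le u\}$ contains the cells $j-m_-,\ldots,j-3$. Apart from these it can meet only the seven calm cells $j-m_--2$, $j-m_--1$ and $j-2,\ldots,j+2$. In each of those seven cells one of its two defining inequalities holds automatically, so the intersection is cut out by a half-space. By (5.7), and by the same argument on the right,
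$$
\sum_{u_-<U_i^\tau\le u}(\Delta_i-p)>0>\sum_{u<U_i^\tau\le u_+}(\Delta_i-p).
$$
Hence the point $\gamma_\tau(u)$ of (2.1) lies strictly above the chord from $\gamma_\tau(u_-)$ to $\gamma_\tau(u_+)$. It is not a vertex of the convex minorant.

This holds both before and after the swaps. In either case, the minorant is that of the points $\gamma_\tau(u)$ with $u\notin\bigcup_{j\in H}\mathcal N_j$. For $i\in\mathcal C_j$, the index $U_i^\tau$ lies in $\mathcal N_j$ whichever covariate is used. Those points are therefore unaffected by swapping hidden cells. $\Box$

Let $\mathcal G_0$ be generated by all $(U_i,\Delta_i)$ and the unordered pairs $\{(W_i)_{i\in\mathcal C_j},(W_i^*)_{i\in\mathcal C_j}\}$. The set $H$ is $\mathcal G_0$-measurable. Since $W$ and $\Delta$ are independent given $U$, the orders within the pairs are independent fair coin tosses given $\mathcal G_0$.

Let $\mathcal G$ be generated by $\mathcal G_0$ and the orders in the cells $j\notin H$. Lemma 3 shows that
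$$
\mathcal L_n(\rho)\subset\mathcal G.\tag{5.8}
$$
Let $S_n^*$ be $S_n$ computed with the $W_i^*$, and put
$$
A_j=n^{-1/2}\sum_{i\in\mathcal C_j}\big\{\tilde\ell_0(U_i,W_i,\Delta_i)-\tilde\ell_0(U_i,W_i^*,\Delta_i)\big\}.
$$
Then $S_n-S_n^*=\sum_jA_j$, the sum $S_n+S_n^*$ is $\mathcal G_0$-measurable, and swapping cell $j$ changes the sign of $A_j$. Consequently
$$
S_n=E(S_n\mid\mathcal G)+\frac12\sum_{j\in H}A_j.\tag{5.9}
$$
Given $\mathcal G$, the terms of the last sum are fixed vectors multiplied by independent fair signs.

**Lemma 4.** *(a) If $h_n\to0$, then for every $\eta>0$ one can choose $m$ and $\lambda$ so that $\limsup_nE\sum_{j\notin H}\|A_j\|^2\le\eta$.*

*(b) If $h_n$ is bounded, one can choose $m$, $\lambda$ and $c>0$ so that $E\sum_{j\in H}A_jA_j^\top\ge c\tilde I_0$ for all large $n$.*

*Proof of Lemma 4:* Write $P_U$ and $E_U$ for conditioning on $U_1,\ldots,U_n$. Under $P_U$ the cells are independent. In this proof $C$ does not depend on $m$, $\lambda$ or the number $\epsilon$ introduced below.

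At most $C/\rho$ cells can be nonempty, and $n\rho\ge\sqrt n$. By Chernoff's bound, $\Omega_n=\{\max_jn_j\le2\|g\|_\infty n\rho\}$ has probability tending to one. On $\Omega_n$, for large $n$,
$$
D_j\le Cm^2h_n^{3/2}\ \text{ if }n_j>0,\qquad P_U(M_j>\lambda)\le C\lambda^{-4}.\tag{5.10}
$$
The first bound follows from A2. For the second, condition also on all $W_i$ and $W_i^*$. The $\xi_i$ are then independent, centered and bounded by $(n\rho)^{-1/2}$. Half-spaces form a VC class, so sub-Gaussian chaining gives $E_UM_j^4\le C\{n_j/(n\rho)\}^2$ (van der Vaart and Wellner (1996), Corollary 2.2.5 and Theorem 2.6.4).

The summands of $A_j$ are independent and centered under $P_U$, and are bounded by $C/\sqrt n$. Hence, for every event $B$,
$$
E_U\|A_j\|^4\le C(n_j/n)^2,\qquad E_U\big(\|A_j\|^21_B\big)\le C(n_j/n)P_U(B)^{1/2}.\tag{5.11}
$$

Fix $\epsilon>0$. Call $j$ *regular* if $\Omega_n$ occurs and $n_l\ge\epsilon n\rho$ for all $|l-j|\le m$. On $\Omega_n$, a cell that is not regular satisfies $n_j\le\epsilon n\rho+\sum_{|k|\le m}|n_{j+k}-n_j|$. For each fixed $k$,
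$$
\frac1n\sum_jE|n_{j+k}-n_j|\le\int|g(u+k\rho)-g(u)|\,du+C(n\rho)^{-1/2}\to0.
$$
Together with (5.11), this gives
$$
E\sum_{j\text{ not regular}}\|A_j\|^2\le C\epsilon+o(1).\tag{5.12}
$$

(a) Take an integer $\lambda\ge2$ and $m=\lambda^3$. Let $j$ be regular. For large $n$ we have $D_j\le\lambda$. By (5.10), all cells within distance $m+2$ of $j$ are calm except on an event of $P_U$-probability at most $C/\lambda$.

Add up the $\xi_i$ of cells $j+3,\ldots,j+m$ in increasing order of $U_i$. The increments tend to zero uniformly, and the total variance is at least $(m-2)\epsilon\kappa$. By the invariance principle for triangular arrays and the reflection principle, the $P_U$-probability that the partial sums never fall below $-9\lambda$ is at most $C\lambda/\sqrt{m\epsilon}+o(1)$. The $o(1)$ is uniform, since the invariance principle applies along any sequence of such arrays.

Suppose that a partial sum falls below $-9\lambda$ within a calm cell $j+m_+$. The rest of that cell is cut out by a half-space and contributes at most $\lambda$. The second inequality in (5.7) then holds. The first inequality is treated in the same way, summing to the left. Therefore
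$$
P_U(j\notin H)\le C/\lambda+C(\epsilon\lambda)^{-1/2}+o(1).
$$
Use (5.11), (5.12) and $\sum_jn_j=n$. Choosing first $\epsilon$ small and then $\lambda$ large proves (a).

(b) Take $m=3$. By (2.2), $E\sum_jA_jA_j^\top=2\tilde I_0$. By (5.10)–(5.12) and A4, we can fix $\epsilon$ small and $\lambda$ large so that, for large $n$,
$$
E\sum_jA_jA_j^\top1\{j\text{ is regular and calm}\}\ge\tilde I_0,
$$
and so that $P_U(M_l\le\lambda)\ge1/2$ for all $l$ on $\Omega_n$.

Let $j$ be regular. Then $D_j$ is bounded and is a function of the $U_i$. The conditional variances of $Z_{j-3}$ and $Z_{j+3}$ are at least $\epsilon\kappa$. By the Berry–Esseen theorem, each inequality in (5.7) has $P_U$-probability at least some $c'>0$ for large $n$.

The eight cells $j\pm1$, $j\pm2$, $j\pm4$, $j\pm5$ are all calm with $P_U$-probability at least $2^{-8}$. These ten requirements concern distinct cells other than $j$, so they are independent of each other and of $(A_j,M_j)$. This proves (b) with $c=2^{-8}c'^2$. $\Box$

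**Lemma 5.** *Let $\rho=hn^{-1/3}$ with $h>0$ fixed. There is $c_*>0$ such that, for every fixed $k$, all $\mathcal L_n(\rho)$-measurable vectors $B_{n1},\ldots,B_{nk}$ and every $\epsilon_n\to0$,*
$$
\liminf_nP\Big(\min_{l\le k}\|S_n-B_{nl}\|>\epsilon_n\Big)\ge c_*.
$$

*Proof of Lemma 5:* Choose $H$ as in Lemma 4(b), and put $\sigma_n^2=\sum_{j\in H}(v_1^\top A_j)^2$. This variable is $\mathcal G$-measurable and its mean is bounded below. Its $L_2$ norm is bounded, by (5.11) and Minkowski's inequality. The Paley–Zygmund inequality gives $c_*>0$ with $P(\sigma_n^2\ge c_*)\ge c_*$ for large $n$. Also, by (5.11),
$$
E\sum_j\|A_j\|^3\le CE(\max_jn_j/n)^{1/2}\to0.
$$
Condition on $\mathcal G$, which fixes the $B_{nl}$ by (5.8), and apply the Berry–Esseen theorem to the first coordinate of (5.9). On $\{\sigma_n^2\ge c_*\}$,
$$
P\Big(\min_{l\le k}\|S_n-B_{nl}\|\le\epsilon_n\Bigm|\mathcal G\Big)\le Ck\Big(\epsilon_n+\sum_j\|A_j\|^3\Big).
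$$
The right side tends to zero in mean. $\Box$

*Proof of Theorem 2:* (i) Enlarging $\rho_n$ if necessary, assume $\rho_n\ge n^{-1/2}$. Fix $\eta>0$, choose $H$ as in Lemma 4(a), and put $\tilde S_n=S_n-\sum_{j\in H}A_j$. By (5.8) and (5.9), $\tilde S_n$ and $S_n$ have the same conditional law given $\mathcal L_n=\mathcal L_n(\rho_n)$. Since the signs of the $A_j$ are independent given $\mathcal G_0$,
$$
E\|\tilde S_n-S_n^*\|^2=E\sum_{j\notin H}\|A_j\|^2\le\eta+o(1).\tag{5.13}
$$
By (2.2), $E(S_n^*\mid X_1,\ldots,X_n)=0$. Hence $E(S_n\mid\mathcal L_n)=E(\tilde S_n-S_n^*\mid\mathcal L_n)$, and $\operatorname{tr}J_n(\rho_n)\le\eta+o(1)$. This proves the first assertion.

For the second, let $\Lambda_n=dQ_{b/\sqrt n}^n/dP^n$ and $e_b(z)=\exp(b^\top z-b^\top\tilde I_0b/2)$. By the first bound in (5.5), $\Lambda_n-e_b(S_n)\to0$ in probability. Both terms are bounded in $L_2$, by (5.2) and the boundedness of $\tilde\ell_0$. The convergence therefore holds in $L_1$.

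Next, $\tilde S_n$ and $S_n^*$ each have the law of $S_n$. The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$ and (5.13) give
$$
E|e_b(\tilde S_n)-e_b(S_n^*)|\le C\sqrt\eta+o(1).
$$
Finally, given the data, $S_n^*$ is a sum of independent centered terms of size $O(n^{-1/2})$. Thus
$$
\log E\{e_b(S_n^*)\mid X_1,\ldots,X_n\}=\frac1{2n}\sum_iE\{(b^\top\tilde\ell_0(U_i,W_i,\Delta_i))^2\mid U_i,\Delta_i\}-\frac12b^\top\tilde I_0b+O(n^{-1/2}),
$$
which is bounded and tends to zero in probability. Combining these three facts gives $\limsup_nE|E(\Lambda_n\mid\mathcal L_n)-1|\le C\sqrt\eta$. Since $\eta$ is arbitrary, (3.3) follows.

(iii) For $s\le\rho_n\wedge\tau_0$, the vector $G_n=\sqrt n\,\Gamma_n(\theta_0,s)$ is $\mathcal L_n(\rho_n)$-measurable. By (3.1),
$$
[G_n-S_n]_i=\frac{R_n(sv_i)-R_n(-sv_i)}{2\sqrt n\,s},\qquad\big(E\|G_n-S_n\|^2\big)^{1/2}\le C\Big(\sqrt n\,s^2+\frac1{n^{1/3}s}\Big).\tag{5.14}
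$$
With $s=\rho_n\wedge n^{-5/18}$ the bound tends to zero. Hence $\operatorname{tr}\{\tilde I_0-J_n(\rho_n)\}\le E\|S_n-G_n\|^2\to0$.

(ii) By (5.8), (5.9) and Lemma 4(b),
$$
\tilde I_0-J_n(\rho_n)\ge E\operatorname{Var}(S_n\mid\mathcal G)=\frac14E\sum_{j\in H}A_jA_j^\top\ge c\tilde I_0.
$$

For the lower bound, take $s=\rho_n$ in (5.14), so that $G_n$ is bounded in $L_2$. We claim that $EG_nS_n^\top\to\tilde I_0$.

Let $\tau=\pm sv_i$. Under $Q_\tau$ the variables $W$ and $\Delta$ are independent given $U^\tau$, and $dQ_\tau/dP=1+O(s)$. Under $P$ we therefore have $E(W\mid U^\tau,\Delta)=\mu(\tau,U^\tau)+O(s)$. By A2 and A3, it follows that $E(\tilde\ell_0\mid U^\tau,\Delta)=O(s)$.

The conditional expectation of $S_n$ given all $(U_i^\tau,\Delta_i)$ is a normalized sum of independent centered terms of this size, so its $L_2$ norm is $O(s)$. Since $\mathcal E_\tau$ is a function of those pairs, (5.6) gives $E\{(\mathcal E_\tau-a_n)S_n\}=O(n^{1/6}s)$. Also $\|R_n^\circ(\tau)\|_2=O(1)$ by (5.5), and the term $\mathcal E_0$ in (5.4) cancels in (5.14). Hence
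$$
E\{(G_n-S_n)S_n^\top\}=O\Big(\frac{n^{1/6}s+1}{\sqrt n\,s}\Big)\to0,
$$
which proves the claim. For unit vectors $e$, the Cauchy–Schwarz inequality gives
$$
e^\top J_n(\rho_n)e\ge\frac{\{E(e^\top G_n\,e^\top S_n)\}^2}{E(e^\top G_n)^2}.
$$
For large $n$ the right side is bounded away from zero uniformly in $e$. $\Box$

*Proof of Theorem 3:* Suppose that $\hat\theta_n^{(k-1)}-\theta_0=O_P(s)$, where $n^{-1/4}\le s\to0$. Then $\tau=\bar\theta_n^{(k-1)}-\theta_0$ is also $O_P(s)$. By (3.2), $R_n=O_P(ns^3)$ at all points used by an iteration with $t=s$. Both difference formulas are exact for quadratics, so
$$
\Gamma_n=n^{-1/2}S_n-\tilde I_0\tau+O_P(s^2),\qquad\Pi_n=\tilde I_0+O_P(s).
$$
It follows that
$$
\hat\theta_n^{(k)}-\theta_0=\Pi_n^{-1}\big\{(\Pi_n-\tilde I_0)\tau+n^{-1/2}S_n+O_P(s^2)\big\}=O_P(s^2).
$$
By induction and the definition of $N$, the vector $b_n=\sqrt n(\bar\theta_n^{(N)}-\theta_0)$ is $O_P(1)$. In the last iteration, $\Pi_n=\tilde I_0+O_P(n^{-1/4})$.

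On $\{\|b_n\|\le M\}$, the point $\bar\theta_n^{(N)}$ belongs to a deterministic set whose size is bounded in $n$. We may therefore use the pointwise bound (3.1) to obtain
$$
\sqrt n\,\Gamma_n(\bar\theta_n^{(N)},s_n)=S_n-\tilde I_0b_n+O_P\Big(\sqrt n\,s_n^2+\frac1{n^{1/3}s_n}\Big).\tag{5.15}
$$
The order of this remainder is at least $n^{-1/18}$, so it absorbs the error in $\Pi_n$. This proves (3.5), and hence efficiency when $n^{1/3}s_n\to\infty$.

Conversely, suppose that $s_n\le hn^{-1/3}$ along a subsequence and that the estimate is efficient. By (3.4) and the consistency of $\Pi_n$,
$$
S_n=\sqrt n\,\Gamma_n(\bar\theta_n^{(N)},s_n)+\tilde I_0b_n+o_P(1).\tag{5.16}
$$
Let $c_*$ be the constant of Lemma 5 for the radius $2hn^{-1/3}$, and choose $M$ with $\limsup_nP(\|b_n\|>M)<c_*/2$. For large $n$ in the subsequence, the vectors
$$
\sqrt n\,\Gamma_n(\theta,s_n)+\sqrt n\,\tilde I_0(\theta-\theta_0),\qquad\theta\in n^{-1/2}\mathbb Z^d,\quad\|\theta-\theta_0\|\le M/\sqrt n,
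$$
are $\mathcal L_n(2hn^{-1/3})$-measurable and bounded in number. By (5.16) there is $\epsilon_n\to0$ such that $S_n$ lies within $\epsilon_n$ of one of them with probability at least $1-c_*/2-o(1)$. This contradicts Lemma 5.

The preceding paragraph applies equally to the forward difference. It remains to consider that difference when $s_n\to0$ and $n^{1/3}s_n\to\infty$. The $i$th coordinate of (5.15) then acquires the additional term $-\frac12\sqrt n\,s_n[\tilde I_0]_{ii}$. This term diverges and dominates all the others, so the estimate is not even $\sqrt n$-consistent. $\Box$

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

Balabdaoui, F. and Groeneboom, P. (2020). Profile least squares estimators in the monotone single index model. arXiv:2001.05454.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Annals of Probability* **33** 514–560.

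Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields* **150** 405–433.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* **334** 495–500.

Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.

Cheng, G. (2010). How many iterations are sufficient for semiparametric estimation? arXiv:1009.2111.

Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Annals of Statistics* **36** 1819–1853.

Cosslett, S. R. (1983). Distribution-free maximum likelihood estimator of the binary choice model. *Econometrica* **51** 765–782.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539–555.

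Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Annals of Statistics* **46** 1415–1444.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, Basel.

Hong, H., Mahajan, A. and Nekipelov, D. (2015). Extremum estimation and numerical derivatives. *Journal of Econometrics* **188** 250–263.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61** 387–421.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *Journal of the American Statistical Association* **95** 449–465.

Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Mathematical Methods of Statistics* **8** 407–425.

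Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* **171** 619–672.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
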